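# Optimal Horizon Dependence of Regret for Episodic Risk-Sensitive Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

The known regret bounds for the episodic risk-sensitive linear quadratic regulator have coefficients that grow exponentially in the horizon $T$. We determine how much of this growth is necessary. Let $\gamma>0$ be the risk parameter, let $\Gamma<1/\gamma$ bound the cost-to-go matrices of a known controller, and put $\rho=1/(1-\gamma\Gamma)$. Under a detectability condition, the minimax regret over $N$ episodes is
$$\min\{N,\ \rho^{2T}+\rho^{T/4}\sqrt N\},$$
up to factors polynomial in $T$, the dimensions and $\log N$. For identifiable systems, the optimal coefficient of $\log N$ is $\rho^{2T}$, up to polynomial factors and $\log\log N$. The lower bounds hold for stable scalar systems, and the upper bounds hold in every dimension. Linear feedback with independent exploration noise cannot reduce the coefficient of $\sqrt N$ below $\rho^{T/2}$. Finally, for state costs $Q\succeq qI$, polynomial dependence on $T$ can be guaranteed exactly when $q\ge\gamma\Gamma^2$.

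## 1 Introduction

The linear exponential-of-quadratic regulator (LEQR) is the basic model of risk-sensitive control with continuous states and actions (Jacobson, 1973; Whittle, 1990). Xu, Gao and He (2024) gave the first regret bounds for learning it over $N$ episodes of length $T$. Their greedy algorithm has regret $\widetilde O(\log N)$ under an identifiability assumption. Their second algorithm adds Gaussian exploration noise and has regret $\widetilde O(\sqrt N)$ without that assumption. They leave lower bounds open.

The coefficients in both bounds are at least
$$(40\widetilde\Gamma^{10})^{2(T-1)}\,(1-\gamma\widetilde\Gamma)^{-12(T-1)},$$
where $\widetilde\Gamma\ge1$ bounds the system, cost and Riccati matrices. Xu et al. compare this growth with the exponential factors in risk-sensitive tabular reinforcement learning. There such factors are unavoidable (Fei et al., 2020; Liang and Luo, 2022), and the sharp exponent is known for best policy identification (Essakine and Vernade, 2026).

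The tabular lower bounds make the agent estimate transitions of exponentially small probability. This mechanism does not carry over to a linear Gaussian model, where a few parameters determine all probabilities and can be estimated from typical episodes. Exponential lower bounds for the risk-neutral regulator are also known, but they are exponential in the state dimension (Tsiamis et al., 2022). It is therefore unclear whether a low-dimensional LEQR with bounded Riccati matrices can be exponentially hard to learn.

We show that it can, and we find the exact exponents. Ignoring polynomial factors and $\log\log N$, our results are as follows.

- First, under identifiability the minimax regret is $\rho^{2T}\log(1+N\rho^{-2T})$. In particular, regret is linear for the first $\rho^{2T}$ episodes.
- Second, without identifiability one further term appears, namely $\rho^{T/4}\sqrt N$. Algorithms that use linear feedback plus independent noise, including both algorithms of Xu et al., must pay $\rho^{T/2}\sqrt N$ for large $N$.
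- Third, for $Q\succeq qI$ the worst-case dependence on $T$ changes from polynomial to exponential at $\gamma\Gamma^2=q$.

To our knowledge, these are the first lower bounds on the horizon dependence for this problem. The upper bounds use a known safe controller and a detectability condition, neither of which is stated by Xu et al. The lower bounds hold even under these assumptions.

The analysis has three components. (a) Information is collected under the true dynamics, whereas performance loss is measured under exponentially tilted dynamics. We construct a stable system whose tilted dynamics are unstable. (b) An exact identity for the difference of two Riccati solutions shows that parameter errors invisible under optimal feedback affect the Riccati solution only at second order. (c) Typical trajectories can be exponentially rare under the tilt, so exploring only on those trajectories is exponentially cheap. Components (b) and (c) together produce the exponent $1/4$.

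Several ingredients are borrowed. The tilted dynamics are classical (Jacobson, 1973; Whittle, 1990), as are difference identities for Riccati equations (Bittanti et al., 1991). Bolzern et al. (1997) study how the boundary condition governs boundedness of sign-indefinite Riccati equations, a phenomenon that underlies our example. Perturbations that preserve the closed loop are the standard source of square-root lower bounds (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2025). Liu (2026) separates visible from invisible errors to classify risk-neutral rates. Our doubling epochs follow Basei et al. (2022) and Xu et al. (2024).

## 2 Problem Formulation

### 2.1 The LEQR problem

The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad 0\le t<T,\tag{1}$$
with $x_0$ fixed and independent $w_t\sim\mathcal N(0,I)$. Write $\theta=[A\ B]$. A policy $\pi$ may be randomized and may depend on the whole history of the current episode. Its cost is
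$$J^\pi_\theta=\frac1\gamma\log\mathbb E_\theta^\pi e^{\gamma\mathcal C/2},\qquad \mathcal C=\sum_{t<T}c_t+x_T^\top Q_Tx_T,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
Starting from $P_T=Q_T$, define
$$\begin{aligned}
W_{t+1}&=(I-\gamma P_{t+1})^{-1},\qquad \widetilde P_{t+1}=P_{t+1}W_{t+1},\\
H_t&=R+B^\top\widetilde P_{t+1}B,\qquad K_t=-H_t^{-1}B^\top\widetilde P_{t+1}A,\\
P_t&=Q+K_t^\top RK_t+(A+BK_t)^\top\widetilde P_{t+1}(A+BK_t).
\end{aligned}\tag{2}$$
When $\gamma P_t\prec I$ for all $t$, the policy $u_t=K_tx_t$ attains the optimal cost $J_\theta^\star$. The *loss* of a policy is $g_\theta(\pi)=J^\pi_\theta-J^\star_\theta$.

We write $\widetilde{\mathbb P}^\pi_\theta$ and $\widetilde{\mathbb E}^\pi_\theta$ for the law and expectation when $\pi$ is run on the *tilted dynamics*
$$x_{t+1}\sim\mathcal N\big(W_{t+1}(Ax_t+Bu_t),\,W_{t+1}\big).$$
The optimal tilted closed-loop matrix is $F_t=W_{t+1}(A+BK_t)$. Put $\Psi_{t,s}=F_{t-1}\cdots F_s$, with $\Psi_{s,s}=I$.

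### 2.2 Episodic learning and minimax regret

Fix $\gamma,\Gamma>0$ with $\gamma\Gamma<1$, and fix $M\ge2$. A *problem* consists of the following data, all known to the agent:

- dimensions $n,m$, a horizon $T\ge3$, and an initial state with $|x_0|\le M$;
- cost matrices $Q,Q_T\succeq0$ and $I\preceq R\preceq MI$;
- gains $K^\circ=(K_t^\circ)_{t<T}$.

The unknown system belongs to the compact set $\Theta$, assumed nonempty, of all $\theta$ with $\|\theta\|\le M$ that satisfy the next two assumptions.

**Assumption 1 (safe controller).** Let $P^\circ_t$ solve (2) with $K_t^\circ$ used in place of the minimizing gain $K_t$. Then $P_t^\circ\preceq\Gamma I$ for $0\le t\le T$.

**Assumption 2 (detectability).** Some $L$ with $\|L\|\le M$ satisfies $\|(A-LQ^{1/2})^t\|\le M$ for $0\le t\le T$.

Assumption 1 plays the role of the usual known stabilizing controller, since a poor gain can have infinite cost. Assumption 2 holds if $\|A\|\le1$. It also holds, with $M$ independent of $T$, if $(A,Q^{1/2})$ is detectable.

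For a gain $G$ write $Z(G)=[I\ \ G^\top]^\top$. For $\alpha\in(0,1]$ let
$$\Theta_\alpha=\Big\{\theta\in\Theta:\ \sum_{t=1}^{T-1}Z(K_t)Z(K_t)^\top\succeq\alpha I\Big\}.$$
Every system in $\Theta_\alpha$ satisfies the identifiability assumption of Xu et al. (2024).

An algorithm chooses the policy $\pi^i$ of episode $i$ measurably from a random seed and the earlier episodes. Its regret is $\operatorname{Regret}_\theta(N)=\sum_{i\le N}g_\theta(\pi^i)$. Fix $\delta\in(0,1/4]$. The minimax regret $\mathfrak R(N)$ is the infimum of the $r>0$ for which some algorithm satisfies
$$\mathbb P_\theta(\operatorname{Regret}_\theta(N)\le r)\ge1-\delta\quad\text{for all }\theta\in\Theta.\tag{3}$$
Define $\mathfrak R_\alpha(N)$ in the same way with $\Theta_\alpha$.

We write $X\lesssim Y$ if $X\le C(nmT)^{C'}Y$, where $C'$ is absolute and $C$ depends only on $\gamma,\Gamma,M$. We also put
$$\rho=\frac1{1-\gamma\Gamma},\qquad \mu=\max\Big\{1,\ \rho\Big(1-\frac{\lambda_{\min}(Q)}\Gamma\Big)\Big\},\qquad \ell=\log\frac{1+\log_2N}{\delta},$$
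and $\varphi(\kappa,N)=\kappa^2\log(1+N/\kappa^2)$. The function $\varphi$ increases in $\kappa$ and satisfies
$$\tfrac12\min\{N,\kappa^2\}\le\varphi(\kappa,N)\le\min\{N,\kappa\sqrt N\},\qquad \varphi(\kappa/2,N)\ge\tfrac14\varphi(\kappa,N).\tag{4}$$

## 3 Regret lower bounds

### 3.1 A Stable System with Unstable Tilted Dynamics

Choose $q,k>0$ with
$$k^2\le q,\qquad k\le\Gamma,\qquad q+k^2<\gamma\Gamma^2.\tag{5}$$
The *scalar problem* has $n=m=1$, $x_0=1$, $Q=q$, $R=1$, $Q_T=\Gamma$ and $K_t^\circ=-k$. Its nominal system $[a\ b]$ is given by
$$f=\sqrt{\rho\Big(1-\frac{q+k^2}\Gamma\Big)},\qquad a=\frac{1-q/\Gamma}{f},\qquad b=\frac{k}{\Gamma f}.$$
Then $1<f<\sqrt\rho$, $0<a,b<1$ and $a-bk=f/\rho$. Substitution in (2) gives
$$P_t=\Gamma,\qquad K_t=-k,\qquad F_t=f\qquad\text{for all }t.\tag{6}$$
The open and closed loops are both stable, but the tilted closed loop is unstable. Equivalently, the terminal cost is a repelling fixed point of the Riccati map, whose derivative there is $f^2$. We write $\lambda=f^{2T}$.

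Since $q+k^2+\Gamma f^2/\rho=\Gamma$, backward induction and the choice $L=0$ show that
$$|a'|,|b'|\le1\ \text{ and }\ |a'-b'k|\le f/\rho\quad\Longrightarrow\quad[a'\ b']\in\Theta.\tag{7}$$

For example, take $\gamma=0.1$, $\Gamma=2$, $q=0.0519$ and $k=0.11$. Then $a=0.8855$, $b=0.05$, $a-bk=0.88$ and $f=1.1$. The constant of Xu et al. satisfies $\gamma\widetilde\Gamma=0.35$ for every $T$.

### 3.2 Exponential Lower Bounds

Call a policy *noisy linear* if $u_t=G_tx_t+\xi_t$, where the gains are fixed during the episode and each $\xi_t$ is centered, square integrable and independent of the past.

**Theorem 1.** *For the scalar problem, the following hold uniformly in $q,k$ satisfying (5).*

*(a) There is $\alpha\gtrsim k^2$ such that, for every $N\ge1$,*
$$\mathfrak R(N)\ge\mathfrak R_\alpha(N)\gtrsim k^2\lambda^2\log(1+N/\lambda^2).$$

*(b) If $\lambda N\ge\rho^{4T}$, then $\mathfrak R(N)\gtrsim\rho^{-T/4}\sqrt{\lambda N}$.*

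*(c) If $\lambda N\ge\rho^{4T}$, every algorithm that uses only noisy linear policies and satisfies (3) has $r\gtrsim\sqrt{\lambda N}$.*

In the numerical example, worst-case regret is linear for about $1.46^T$ episodes. By Theorem 2 below, the same systems can be learned with regret polynomial in $T$ when $\gamma$ is lowered to $0.01$.

### 3.3 Proof Sketch of Theorem 1

The full proof is in Appendix B.

**Step 1:** A small change $\epsilon$ in $a$ changes $K_0$ by about $k\lambda\epsilon$. Detecting it takes about $\epsilon^{-2}$ episodes. Applying this at geometrically spaced scales gives (a).

**Step 2:** Now change $a$ and $b$ by order $\epsilon$ while preserving $a-bk$. The last gain moves by order $\epsilon$, and the tilted variance of $x_{T-1}$ is at least of order $\lambda$. Hence every policy loses order $\lambda\epsilon^2$ on one of the two systems.

**Step 3:** Only deviations from $u_t=-kx_t$ distinguish these systems. A unit of deviation energy costs at least order $\rho^{-T/2}$ for any policy, and order one for a noisy linear policy. Optimizing $\epsilon$ gives (b) and (c).

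## 4 Matching upper bounds

### 4.1 A Least-Squares Algorithm with Gated Exploration

Set
$$\bar J=\frac{\Gamma M^2}2+\frac{nT\log\rho}{2\gamma},\qquad D=24M^4nT^3,\qquad r_0^2=4D(2+\bar J).$$
The *gate* is the event $\mathcal E=\{\sum_{t<T}|x_t|^2\le r_0^2\}$. Let $\xi$ be independent and uniform on the unit sphere of $\mathbb R^m$. For gains $G=(G_t)$ and $\sigma\in[0,1]$, the policy $\pi(G,\sigma)$ plays
$$u_t=G_tx_t\quad(t<T-1),\qquad u_{T-1}=G_{T-1}x_{T-1}+\sigma\mathbf 1_{\mathcal E}\,\xi .$$
It explores once, at the last step, and only if the trajectory has stayed moderate.

Let $\Psi$ be the block lower triangular matrix $(\Psi_{t,s})_{0\le s\le t<T}$, and let $v(\theta)=\|\Psi\|^2\ge1$. Put $\kappa=\mu^T$. The number $p_0\lesssim1$ below is a sufficiently large polynomial factor, fixed in the proof.

> **Algorithm 1.** *Input:* a mode, either gated (with $\alpha=1$) or greedy (with a given $\alpha$).
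>
> Set $N_0=\lceil p_0\alpha^{-2}\kappa^2\ell\rceil$, $N_j=2^jN_0$, $G^0=K^\circ$ and $\sigma_0=1$. For $j=0,1,\dots$, until $N$ episodes have been played:
>
> 1. Play $\pi(G^j,\sigma_j)$ for $N_j$ episodes.
> 2. Choose $\theta^{j+1}$ to minimize $\sum_i\sum_{t=1}^{T-1}|x^i_{t+1}-\theta'z_t^i|^2$ over $\theta'\in\Theta$. Here $z_t=(x_t,u_t)$ and $i$ ranges over this epoch.
> 3. Let $G^{j+1}$ be the optimal gains for $\theta^{j+1}$.
> 4. In greedy mode set $\sigma_{j+1}=0$. In gated mode, with $\hat v=v(\theta^1)$, set
> $$\sigma_{j+1}^2=\max\{N_0,\ \hat v^{3/4}\sqrt{\ell N_{j+1}}\}/N_{j+1}.$$

The set $\Theta$ need not be convex, and we make no claim about computational efficiency.

### 4.2 Optimal Regret

**Theorem 2.** *For every problem, each of the following holds with probability at least $1-\delta$.*

*(a) If $\theta\in\Theta$, the gated mode satisfies*
$$\operatorname{Regret}_\theta(N)\lesssim\min\{N,\ \ell\,\varphi(\mu^T,N)+\mu^{T/4}\sqrt{\ell N}\}.$$

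*(b) If $\theta\in\Theta_\alpha$, the greedy mode satisfies $\operatorname{Regret}_\theta(N)\lesssim\alpha^{-2}\ell\,\varphi(\mu^T,N)$.*

Theorems 1 and 2 give our main result. Write
$$\mathcal M(N,T)=\min\big\{N,\ \rho^{2T}\log(1+N\rho^{-2T})+\rho^{T/4}\sqrt N\big\}.$$

**Theorem 3.**

*(a) Every problem satisfies $\mathfrak R(N)\lesssim\ell\,\mathcal M(N,T)$ and $\mathfrak R_\alpha(N)\lesssim\alpha^{-2}\ell\,\varphi(\rho^T,N)$.*

*(b) For every $T\ge3$ there are a scalar problem and an $\alpha\gtrsim1$ such that, for all $N$,*
$$\mathfrak R(N)\gtrsim\mathcal M(N,T),\qquad \mathfrak R_\alpha(N)\gtrsim\varphi(\rho^T,N).$$
*For $N\ge2\rho^{3T}$, restricting to noisy linear policies raises the first bound to $\rho^{T/2}\sqrt N$.*

*(c) If $Q\succeq\gamma\Gamma^2I$, then $\mathfrak R(N)\lesssim\ell\sqrt N$. If $0<q<\gamma\Gamma^2$, then for every $T\ge3$ some scalar problem with $Q=q$ has $\mathfrak R(N)\gtrsim c_qN$ for all $N\le\mu^{2T}$. Here $\mu=\rho(1-q/\Gamma)>1$, and $c_q>0$ does not depend on $T$.*

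*Proof.* Part (a) follows from Theorem 2 and $\mu\le\rho$.

For (b), take $q=k^2=\min\{\gamma\Gamma^2,\Gamma^2\}/(4T)$. Then (5) holds, $k\gtrsim1$ and $\lambda\ge\rho^T(1-1/(2T))^T\ge\rho^T/2$. Theorem 1(a) gives the term $\varphi(\rho^T,N)$ for all $N$. Parts (b) and (c) of that theorem give the square-root terms for $N\ge2\rho^{3T}$. For smaller $N$, (4) gives $\min\{N,\rho^{T/4}\sqrt N\}\le4\varphi(\rho^T,N)$, so the first term suffices.

For (c), $Q\succeq\gamma\Gamma^2I$ implies $\mu=1$, and Theorem 2 applies. If $q<\gamma\Gamma^2$, take $k^2=c_q/T$ with $c_q=\frac12\min\{q,\Gamma^2,\gamma\Gamma^2-q\}$. Then (5) holds and $\lambda\ge\mu^T/2$. Apply Theorem 1(a) and (4). ∎

The worst-case regret therefore has three phases. It is linear until $N\approx\rho^{2T}$, logarithmic until $N\approx\rho^{7T/2}$, and of order $\rho^{T/4}\sqrt N$ afterwards. For a bound of the form $C(T)\sqrt N$ valid for all $N$, the best coefficient is $\rho^T$, up to the factors we ignore.

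### 4.3 Proof Sketch of Theorem 2

The full proof is in Appendix C.

**Step 1:** An epoch of length $N_j$ and exploration energy $E=N_j\sigma_j^2$ estimates the closed loop with squared error about $1/N_j$. It estimates the full system with squared error about $1/E$.

**Step 2:** By the Riccati perturbation identity, these squared errors enter the loss with weights $\kappa^2$ and $v\lesssim\kappa$, respectively.

**Step 3:** The gate has true probability at least $3/4$ and tilted probability at most about $v^{-1/2}$. An epoch therefore costs about $\kappa^2+N_jv/E+Ev^{-1/2}$. The choice $E\approx v^{3/4}\sqrt{N_j}$ gives $\kappa^2+v^{1/4}\sqrt{N_j}$.

## 5 Conclusion and Future Work

Exponential dependence on the horizon cannot be removed from regret bounds for episodic LEQR, even for stable scalar systems with bounded Riccati matrices. The optimal exponents of $\rho^T$ are $2$ in the logarithmic term and $1/4$ in the square-root term.

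These are worst-case statements. Our hard systems lie close to one whose terminal cost is a repelling Riccati fixed point, so the case $Q_T=0$ calls for a separate analysis. We have also not determined the optimal polynomial factors, or the exact large-$N$ coefficient of $\sqrt N$ for a fixed $q\in(0,\gamma\Gamma^2)$.

## Appendix A. Performance Loss and Perturbation Analysis

### A.1 Preliminaries

Fix $\theta\in\Theta$. Write $\bar x_t=Ax_t+Bu_t$ and $e_t=u_t-K_tx_t$. Completing the square gives
$$c_t+\bar x_t^\top\widetilde P_{t+1}\bar x_t=x_t^\top P_tx_t+e_t^\top H_te_t.\tag{8}$$
The map $P\mapsto P(I-\gamma P)^{-1}$ is monotone on $0\preceq P\preceq\Gamma I$. Backward induction using (8) therefore gives $0\preceq P_t\preceq P_t^\circ\preceq\Gamma I$. With $h=M+M^2\rho\Gamma$, it follows that
$$I\preceq W_t\preceq\rho I,\qquad I\preceq H_t\preceq hI,\qquad \|K_t\|^2,\|K^\circ_t\|^2\le\Gamma .$$

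Rewrite (1) as $x_{t+1}=(A-LQ^{1/2})x_t+LQ^{1/2}x_t+Bu_t+w_t$. For arbitrary controls and disturbances, Assumption 2 gives
$$|x_t|\le M|x_s|+M\sum_{j=s}^{t-1}\big(2M\sqrt{c_j}+|w_j|\big).\tag{9}$$
By Jensen's inequality, $\mathbb E\,\mathcal C\le2J^\pi_\theta$. Squaring (9) and summing then yields
$$\mathbb E_\theta^\pi\sum_{t<T}|x_t|^2\le D(1+J_\theta^\pi).\tag{10}$$

### A.2 The Loss of an Arbitrary Policy

**Lemma 1.** *Let $Y=\sum_{t<T}e_t^\top H_te_t$ and $\Lambda=d\widetilde{\mathbb P}^\pi_\theta/d\mathbb P^\pi_\theta$. Then*
$$J^\star_\theta=\frac12x_0^\top P_0x_0+\frac1{2\gamma}\sum_{t=1}^T\log\det W_t,\qquad e^{\gamma\mathcal C/2}=e^{\gamma J_\theta^\star}\Lambda\, e^{\gamma Y/2},\tag{11}$$
$$g_\theta(\pi)=\frac1\gamma\log\widetilde{\mathbb E}^\pi_\theta e^{\gamma Y/2}\ \ge\ \frac12\widetilde{\mathbb E}^\pi_\theta\sum_{t<T}|e_t|^2.\tag{12}$$
*Moreover, $0\le J^\star_\theta\le J_\theta^{\pi(K^\circ,0)}\le\bar J$.*

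*Proof.* Dividing the Gaussian transition densities gives
$$\Lambda=\prod_{t<T}(\det W_{t+1})^{-1/2}\exp\Big\{\frac\gamma2\big(x_{t+1}^\top P_{t+1}x_{t+1}-\bar x_t^\top\widetilde P_{t+1}\bar x_t\big)\Big\}.$$
Summing (8) over $t$ proves the second identity in (11), with $J^\star_\theta$ given by the displayed formula. Taking expectations shows that this value is the minimum cost, attained at $e_t\equiv0$. It also proves the equality in (12), and Jensen's inequality gives the rest of (12). The same calculation with $P^\circ_t$ evaluates the cost of $K^\circ$ and bounds it by $\bar J$. ∎

**Remark.** Appendix A.3 of Xu et al. (2024) states the equality in (12) with the untilted expectation. That version is incorrect. At our nominal scalar system, changing only the last gain by a sufficiently small $\epsilon$ loses at least $\lambda\epsilon^2/(2\rho)$. The untilted expression is at most a constant times $\epsilon^2$, uniformly in $T$. Our proofs use no results from that paper.

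### A.3 Perturbation Analysis of the Riccati Equation

**Proposition 1.** *Let $\theta,\hat\theta\in\Theta$, and mark the quantities belonging to $\hat\theta$ with hats. Put $\Delta=\hat\theta-\theta$ and $\eta_s=\|\Delta Z(K_s)\|+\|\Delta Z(\hat K_s)\|$. For $0\le t<T$,*
$$\|\hat K_t-K_t\|+\|\hat F_t-F_t\|+\|\hat W_{t+1}-W_{t+1}\|\lesssim\|\Delta\|+\sum_{s=t+1}^{T-1}\mu^{s-t}\eta_s\lesssim\mu^{T-t}\|\Delta\|.$$

The proof needs a growth bound for the tilted dynamics.

**Lemma 2.** *For $\theta\in\Theta$, $\|\Psi_{t,s}\|^2\lesssim\mu^{t-s}$. In particular, $v(\theta)\lesssim\mu^T$.*

*Proof.* Fix a unit vector $x_s$ and follow the deterministic trajectory $x_{j+1}=F_jx_j$, $u_j=K_jx_j$. It solves (1) with $w_j=\gamma P_{j+1}x_{j+1}$. Let $V_j=x_j^\top P_jx_j$. By (2),
$$V_j=c_j+x_{j+1}^\top P_{j+1}(I-\gamma P_{j+1})x_{j+1}\ge c_j+V_{j+1}/\rho .$$
Since $c_j\ge\lambda_{\min}(Q)V_j/\Gamma$, we obtain $V_{j+1}\le\mu V_j$, and so $V_j\le\Gamma\mu^{j-s}$. Also $c_j\le V_j$ and $|w_j|^2\le\gamma^2\Gamma V_{j+1}$. Substitute these bounds in (9). ∎

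*Proof of Proposition 1.* Abbreviate $K=K_t$, $F=F_t$ and $P=P_{t+1}$. Equation (2) implies
$$RK=-B^\top PF,\qquad P_t=Q+A^\top PF,\qquad F=\theta Z(K)+\gamma PF,$$
and likewise for $\hat\theta$. Expanding $F$ in the first line below and $\hat F$ in the second gives
$$\begin{aligned}
\hat F^\top\hat PF&=\hat P_t-Q-\hat K^\top RK-\hat F^\top\hat P\Delta Z(K)+\gamma\hat F^\top\hat PPF,\\
\hat F^\top PF&=P_t-Q-\hat K^\top RK+(\Delta Z(\hat K))^\top PF+\gamma\hat F^\top\hat PPF .
\end{aligned}$$
Subtracting yields the exact identity
$$\hat P_t-P_t=\hat F^\top(\hat P-P)F+\hat F^\top\hat P\Delta Z(K)+(\Delta Z(\hat K))^\top PF .$$
Iterate it, use $\hat P_T=P_T$, and apply Lemma 2 to both systems. This gives $\|\hat P_t-P_t\|\lesssim\sum_{s=t}^{T-1}\mu^{s-t}\eta_s$.

Finally, $K_t$, $F_t$ and $W_{t+1}$ are Lipschitz functions of $(\theta,P_{t+1})$ on $\{\|\theta\|\le M,\ 0\preceq P_{t+1}\preceq\Gamma I\}$, because the inverses in (2) are uniformly bounded there. This proves the first inequality. The second follows from $\eta_s\lesssim\|\Delta\|$. ∎

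## Appendix B. Proof of Theorem 1

### B.1 A Change-of-Measure Inequality

**Lemma 3.** *Suppose $\mathrm{KL}(\mathbb P^\pi_\theta\|\mathbb P^\pi_{\theta'})\le\iota_0+\iota_1g_\theta(\pi)$ for every $\pi$, where $\iota_0,\iota_1\ge0$. Let $\mathcal A$ be an event determined by $\pi^1,\dots,\pi^{N'}$ and contained in $\{\operatorname{Regret}_\theta(N')\le r\}$. Then*
$$\mathbb P_\theta(\mathcal A)\le\mathbb P_{\theta'}(\mathcal A)+\sqrt{(\iota_0N'+\iota_1r)/2}.$$

*Proof.* Under both systems, run at most $N'$ episodes. Stop just before executing a policy that would make $\sum_ig_\theta(\pi^i)$ exceed $r$. The seed and the stopped record determine whether $\mathcal A$ occurs. By the chain rule, the divergence between their two laws is at most $\iota_0N'+\iota_1r$. Apply Pinsker's inequality. ∎

### B.2 The Logarithmic Lower Bound

Put $p=\max\{24\rho T^2,\,5\sqrt{D(2+\bar J)}\}\lesssim1$ and $s_0=1/(p\lambda)$. For $0\le s\le2s_0$, the system $\theta_s=[a-s\ \ b]$ belongs to $\Theta$ by (7). We index its quantities by $s$.

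**Lemma 4.** *On $[0,2s_0]$ we have $dK_0/ds\gtrsim k\lambda$. There is $\alpha\gtrsim k^2$ such that $\theta_s\in\Theta_\alpha$ for all $s\in[s_0,2s_0]$.*

*Proof.* Let $\beta=\gamma-b^2$, which lies in $(0,\gamma)$ by (5), and let $\phi(y)=y/(1-\beta y)$. The recursion (2) becomes
$$P_t=q+(a-s)^2\phi(P_{t+1}),\qquad K_t=-(a-s)b\,\phi(P_{t+1}),\qquad F_t=\frac{a-s}{1-\beta P_{t+1}} .$$
Hence $U_t=-dP_t/ds$ satisfies
$$U_T=0,\qquad U_t=2F_tP_{t+1}+F_t^2U_{t+1}.$$
Since $P_{t+1}\le\Gamma$, we have $0<F_t\le f$. Thus $0\le U_t\le2\Gamma T\lambda$, and $\Gamma-P_t\le2\Gamma T\lambda s$. Using $a\ge1/\rho$, we get
$$F_t/f\ge1-\rho s-\gamma\rho(\Gamma-P_{t+1})\ge1-3\rho T\lambda s\ge1-\frac1{4T}.$$
It follows that
$$U_t\ge2\Gamma F_{T-1}\prod_{j=t}^{T-2}F_j^2\ge\Gamma f^{2(T-t)-1}\qquad(t<T).$$
In particular, $U_1,U_2\ge\Gamma\lambda/\rho^3$.

Now $\phi'\ge1$ and $(a-s)b\gtrsim k$, so $dK_0/ds\ge(a-s)bU_1\gtrsim k\lambda$. For $s\ge s_0$, we also have
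$$K_1-K_{T-1}\ge(a-s)b(\Gamma-P_2)\gtrsim k\lambda s_0\gtrsim k.$$
The matrix $Z(K_1)Z(K_1)^\top+Z(K_{T-1})Z(K_{T-1})^\top$ has determinant $(K_1-K_{T-1})^2$ and trace at most $2+2\Gamma$. Its least eigenvalue is therefore $\gtrsim k^2$. ∎

*Proof of Theorem 1(a).* Suppose an algorithm satisfies (3) on $\Theta_\alpha$. For a fixed policy, the law of $u_0$ is the same under every system and under every tilt. Thus (12) and Lemma 4 give
$$g_s(\pi)+g_{s'}(\pi)\ge\tfrac14\big(K_0(s)-K_0(s')\big)^2\gtrsim k^2\lambda^2(s-s')^2.\tag{13}$$
The chain rule and (10) give
$$\mathrm{KL}(\mathbb P_s^\pi\|\mathbb P_{s'}^\pi)\le\tfrac12(s-s')^2D\big(1+\bar J+g_s(\pi)\big).\tag{14}$$

Let $N_*=\min\{N,\lambda^2\}$, and let $\nu\ge1$ be the least integer with $16^\nu\ge N/\lambda^2$. Then $\varphi(\lambda,N)\le3\nu N_*$. It suffices to prove $r\gtrsim k^2\nu N_*$. Since $k\le\Gamma$, we may assume $r\le\nu N_*$.

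For $0\le j<\nu$, put $N_j=N4^{-j}$ and $\epsilon_j=s_02^{j-2\nu}$. By the definition of $\nu$,
$$N_j\ge\nu N_*\ge\max\{r,1\},\qquad \frac{N_*}{16p^2\lambda^2}\le N_j\epsilon_j^2\le\frac1{p^2}.$$
Let $R_j(s)$ be the sum of $g_s(\pi^i)$ over the integers $i\in(N_j/4,N_j]$. These blocks are disjoint, and block $j$ contains at least $N_j/4$ integers. By (13), there is $\omega\gtrsim k^2N_*$ such that, for every sequence of policies,
$$R_j(s)+R_j(s+\epsilon_j)\ge2\omega .$$

Define
$$\mathcal A_j(s)=\{\operatorname{Regret}_s(\lfloor N_j\rfloor)\le r,\ R_j(s)<\omega\}.$$
The events $\mathcal A_j(s)$ and $\mathcal A_j(s+\epsilon_j)$ are disjoint. By (14), the divergence bound in Lemma 3 is at most $\frac12\epsilon_j^2N_jD(2+\bar J)\le1/50$. Hence
$$\mathbb P_s(\mathcal A_j(s))+\mathbb P_{s+\epsilon_j}(\mathcal A_j(s+\epsilon_j))\le1.1 .$$

Draw $s$ uniformly from $\{s_0+i\epsilon_0:0\le i<4^\nu\}$. For each $j$ this grid splits into pairs $(s,s+\epsilon_j)$, so $\mathcal A_j(s)$ has overall probability at most $0.55$. By (3), the event
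$$\{\operatorname{Regret}_s(N)\le r,\ R_j(s)\ge\omega\}$$
then has probability at least $0.2$. At most $r/\omega$ of these $\nu$ events can occur together. Taking expectations gives $r\ge0.2\,\nu\omega$. ∎

### B.3 The Square-Root Lower Bounds

In this subsection $\theta=[a\ b]$ is the nominal system, so $e_t=u_t+kx_t$. The alternative is $\theta'=[a-k\epsilon\ \ b-\epsilon]$. It belongs to $\Theta$ for $0<\epsilon\le1/(1+\Gamma)$ by (7). Its conditional mean is $\bar x_t-\epsilon e_t$, so
$$\mathrm{KL}(\mathbb P^\pi_\theta\|\mathbb P^\pi_{\theta'})=\frac{\epsilon^2}2\,\mathbb E^\pi_\theta\sum_{t<T}e_t^2.\tag{15}$$
We first bound the cost of information.

**Lemma 5.** *Every policy satisfies $\mathbb E_\theta^\pi\sum_te_t^2\le\Pi\,g_\theta(\pi)$ with $\Pi=16\rho^{T/2}$. For noisy linear policies one may take $\Pi=2$.*

*Proof.* Assume $g=g_\theta(\pi)<\infty$. Here $H_t=H\ge1$ is constant. Since $k^2\le q$, we have $\sum_te_t^2\le2\mathcal C$. Put $y=\gamma Y/2$. Then $1+y\le2He^{\gamma\mathcal C/2}$ and $1-e^{-y}\ge y/(1+y)$. By Lemma 1,
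$$e^{\gamma g}-1=\mathbb E[\Lambda(e^y-1)]=e^{-\gamma J^\star}\mathbb E\big[e^{\gamma\mathcal C/2}(1-e^{-y})\big]\ge\frac\gamma4e^{-\gamma J^\star}\,\mathbb E\sum_te_t^2 .$$
If $\gamma g\le1$, this yields $\mathbb E\sum_te_t^2\le8e^{\gamma J^\star}g$. If $\gamma g>1$, then
$$\mathbb E\sum_te_t^2\le4(J^\star+g)\le4(1+\gamma J^\star)g\le4e^{\gamma J^\star}g.$$
By (11), $e^{\gamma J^\star}=e^{\gamma\Gamma/2}\rho^{T/2}\le2\rho^{T/2}$. This proves the first claim.

For a noisy linear policy,
$$\widetilde{\mathbb E}x_{t+1}^2=\rho^2\big((a+bG_t)^2\,\widetilde{\mathbb E}x_t^2+b^2\,\mathbb E\xi_t^2\big)+\rho .$$
The true second moments obey the same recursion with $\rho$ replaced by $1$. Hence $\widetilde{\mathbb E}x_t^2\ge\mathbb Ex_t^2$, and so $\widetilde{\mathbb E}e_t^2\ge\mathbb Ee_t^2$. Now apply (12). ∎

We next show that no policy is good for both systems, even if it adapts within the episode.

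**Lemma 6.** *There is $\bar\epsilon\gtrsim\rho^{-T}$ such that, for $0<\epsilon\le\bar\epsilon$ and every policy $\pi$,*
$$g_\theta(\pi)+g_{\theta'}(\pi)\gtrsim\lambda\epsilon^2.$$

*Proof.* We take $\bar\epsilon\le\rho^{-T}/(1+\Gamma)$, so $\lambda\epsilon^2\le1$. We may therefore assume $g_\theta(\pi)\le1/(50\rho)$. Then (12) gives $\widetilde{\mathbb E}_\theta\sum_te_t^2\le1/(25\rho)$. Under $\widetilde{\mathbb P}_\theta$,
$$x_{t+1}=fx_t+\rho be_t+\widetilde w_t,\qquad\widetilde w_t\sim\mathcal N(0,\rho).$$
Unrolling gives $\widetilde{\mathbb E}_\theta x_t^2\lesssim f^{2t}\le\rho^t$. Since $\bar x_t=fx_t/\rho+be_t$, also $\widetilde{\mathbb E}_\theta\bar x_t^2\lesssim\rho^t$.

Compare this law with that of the same policy run on the system $x_{t+1}=fx_t+\widetilde w_t$. The divergence is $\frac12\rho b^2\,\widetilde{\mathbb E}_\theta\sum_te_t^2\le1/50$, so the total variation distance is at most $0.1$. In the comparison system, $x_{T-1}$ is Gaussian with variance at least $\rho f^{2(T-2)}\ge\lambda/\rho$. With $\tau=0.1\sqrt{\lambda/\rho}$, we conclude that
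$$\widetilde{\mathbb P}_\theta(|x_{T-1}|>\tau)\ge0.8.\tag{16}$$

Mark the quantities of $\theta'$ with primes. Proposition 1 gives $|\rho-W'_{t+1}|\lesssim\rho^{T-t}\epsilon$, and $1\le W'_{t+1}\le\rho$. The formula for the divergence between two Gaussians yields
$$\mathrm{KL}(\widetilde{\mathbb P}_\theta\|\widetilde{\mathbb P}_{\theta'})\le\sum_{t<T}\widetilde{\mathbb E}_\theta\big[(\rho-W'_{t+1})^2(1+\bar x_t^2)+\rho\epsilon^2e_t^2\big]\lesssim\rho^{2T}\epsilon^2 .$$
Choose $\bar\epsilon\gtrsim\rho^{-T}$ so that this is at most $1/50$. The two tilted laws are then within $0.1$ in total variation.

By (2) and $a'-b'k=f/\rho$, the last gains differ by
$$\varrho:=K'_{T-1}+k=\epsilon\Gamma f/H'_{T-1}\gtrsim\epsilon.$$
On the event in (16), at least one of
$$\mathcal B=\{|u_{T-1}+kx_{T-1}|\ge\varrho\tau/2\},\qquad \mathcal B'=\{|u_{T-1}-K'_{T-1}x_{T-1}|\ge\varrho\tau/2\}$$
occurs. Hence $\widetilde{\mathbb P}_\theta(\mathcal B)+\widetilde{\mathbb P}_{\theta'}(\mathcal B')\ge0.7$. Applying (12) to both systems gives
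$$g_\theta(\pi)+g_{\theta'}(\pi)\ge0.35(\varrho\tau/2)^2\gtrsim\lambda\epsilon^2.\qquad∎$$

*Proof of Theorem 1(b) and (c).* Suppose (3) holds, and take the appropriate $\Pi$ from Lemma 5. Set $\epsilon^2=\min\{\bar\epsilon^2,1/(25\Pi r)\}$. Lemma 3 and (15) give
$$\mathbb P_{\theta'}(\operatorname{Regret}_\theta(N)\le r)\ge0.75-0.1.$$
Also $\mathbb P_{\theta'}(\operatorname{Regret}_{\theta'}(N)\le r)\ge0.75$. Some sequence of policies therefore has regret at most $r$ for both systems, and Lemma 6 gives $2r\gtrsim N\lambda\epsilon^2$. Thus
$$r\gtrsim\min\big\{N\lambda\rho^{-2T},\ \sqrt{N\lambda/\Pi}\big\}.$$
When $N\lambda\ge\rho^{4T}$, the minimum is the second term. The two values of $\Pi$ give (b) and (c). ∎

## Appendix C. Regret Analysis of Algorithm 1

### C.1 Estimation Error

**Proposition 2.** *Suppose $\|G_t\|^2\le\Gamma$, $\sigma\in[0,1]$, $J_\theta^{\pi(G,0)}\le\bar J+1$, and*
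$$\Sigma:=\sum_{t=1}^{T-1}Z(G_t)Z(G_t)^\top+\sigma^2\operatorname{diag}(0,I_m)\succ0 .$$
*Run $\pi(G,\sigma)$ for $N'$ episodes, and let $\Delta$ be the error of the estimate in Algorithm 1. There is $p_1\lesssim1$ such that, if $N'\ge p_1\ell$, then with probability at least $1-e^{-\ell}$,*
$$\operatorname{tr}(\Delta\Sigma\Delta^\top)\lesssim\ell/N'.$$
*On this event $\|\Delta Z(G_t)\|^2\lesssim\ell/N'$ for $1\le t<T$. If $\sigma>0$, then also $\|\Delta\|^2\lesssim\ell/(N'\sigma^2)$.*

We use two published inequalities.

- *Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\beta I$ and $\sum_i\mathbb EX_i\succeq\omega I$. Then $\sum_iX_i\succeq\omega I/2$ except with probability at most $d\,e^{-\omega/(8\beta)}$.
- *Self-normalized bound* (Abbasi-Yadkori et al., 2011, Theorem 1). Let $z_i$ be predictable vectors and $\eta_i$ adapted, conditionally standard Gaussian scalars. Let $V=\sum_iz_iz_i^\top$, and let $V_0\succ0$ be deterministic. With probability at least $1-\delta'$,
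$$\Big|(V+V_0)^{-1/2}\sum_iz_i\eta_i\Big|^2\le\log\det(I+V_0^{-1}V)+2\log(1/\delta').$$

*Proof of Proposition 2.* Exploration does not affect $x_0,\dots,x_{T-1}$. By (10), $\mathbb E\sum_{t<T}|x_t|^2\le r_0^2/4$, so $\mathbb P(\mathcal E)\ge3/4$. For a unit vector $e$ and $t\ge1$, the fresh noise gives $\mathbb P(|e^\top x_t|<1/2)\le0.4$. Therefore $\mathbb E[\mathbf 1_{\mathcal E}x_tx_t^\top]\succeq I/12$.

Put $y_t=(x_t,\mathbf 1_{\mathcal E}\xi)$. Since $\xi$ is centered and independent of the states,
$$\mathbb E[\mathbf 1_{\mathcal E}y_ty_t^\top]\succeq\frac I{12m},\qquad \mathbf 1_{\mathcal E}|y_t|^2\le r_0^2+1,\qquad\mathbb E|y_t|^2\le r_0^2+1 .$$
We have $z_t=Z_ty_t$ and $\Sigma=\sum_{t=1}^{T-1}Z_tZ_t^\top$, where
$$Z_t=\begin{bmatrix}I&0\\G_t&\sigma\mathbf 1_{\{t=T-1\}}I\end{bmatrix}.$$

Let $V=\sum z_t^iz_t^{i\top}$ and $S=\sum z_t^iw_t^{i\top}$, with sums over the epoch and $1\le t<T$. Let $V_0=N'\Sigma/(24m)$. Apply the Chernoff bound to $\mathbf 1_{\mathcal E}y_ty_t^\top$ at each $t$. For a suitable $p_1\lesssim1$, it gives $V\succeq V_0$ except with probability $e^{-\ell}/3$.

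Next, $\mathbb E\operatorname{tr}(V_0^{-1}V)\lesssim1$. By Markov's inequality, $\log\det(I+V_0^{-1}V)\lesssim\ell$ except with probability $e^{-\ell}/3$. Apply the self-normalized bound to each column of $S$ with $\delta'=e^{-\ell}/(3n)$. On the intersection of these events, $V^{-1}\preceq2(V+V_0)^{-1}$, so $\|V^{-1/2}S\|_F^2\lesssim\ell$.

The true $\theta$ is feasible in the least-squares problem. Hence
$$\|\Delta V^{1/2}\|_F^2\le2\operatorname{tr}(\Delta S)\le2\|\Delta V^{1/2}\|_F\,\|V^{-1/2}S\|_F .$$
Together with $V\succeq V_0$, this proves the trace bound. Write $\Delta=[\Delta_A\ \Delta_B]$. The trace equals $\sum_t\|\Delta Z(G_t)\|_F^2+\sigma^2\|\Delta_B\|_F^2$, and $\Delta_A=\Delta Z(G_1)-\Delta_BG_1$. The remaining claims follow. ∎

### C.2 The Loss of a Gated Policy

Write $v=v(\theta)$, $\mathcal D=\operatorname{diag}(G_t-K_t)_{t<T}$ and $d(G)=\|\mathcal D\Psi\|$. Summing the norms of the blocks and using Lemma 2 gives
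$$d(G)\lesssim\max_{t<T}\ \|G_t-K_t\|\min\{\sqrt v,\ \mu^{t/2}\}.\tag{17}$$

**Proposition 3.** *There is $\bar d\in(0,1]$ with $\bar d\gtrsim1$ such that, if $d(G)\le\bar d$ and $\sigma\in[0,1]$, then*
$$g_\theta(\pi(G,\sigma))\lesssim d(G)^2+\sigma^2v^{-1/2},\qquad g_\theta(\pi(G,0))\le1.$$
*In addition, $g_\theta(\pi(K^\circ,1))\lesssim1$.*

*Proof.* Let $\mathcal F$ be the block matrix with $F_0,\dots,F_{T-2}$ on its first subdiagonal and zeros elsewhere, so $\Psi=(I-\mathcal F)^{-1}$. For another such matrix $\mathcal F'$, the inverse $\Psi'=(I-\mathcal F')^{-1}$ satisfies
$$\Psi'=\Psi\big(I-(\mathcal F'-\mathcal F)\Psi\big)^{-1}.\tag{18}$$
In particular,
$$\|(\mathcal F'-\mathcal F)\Psi\|\le\tfrac12\quad\Longrightarrow\quad v/4\le\|\Psi'\|^2\le4v.\tag{19}$$

Take $F_t'=F_t+W_{t+1}B(G_t-K_t)$ and write $d=d(G)$. Under the tilt, the stacked state $x=(x_0,\dots,x_{T-1})$ equals $\Psi'\zeta$. Here $\zeta=(x_0,\widetilde w_0,\dots,\widetilde w_{T-2})$ with independent $\widetilde w_t\sim\mathcal N(0,W_{t+1})$. For small $\bar d$ we have $\|(\mathcal F'-\mathcal F)\Psi\|\le\rho Md\le1/2$. Then (18) gives $|\mathcal Dx|\le2d|\zeta|$, and therefore
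$$Y\le8hd^2|\zeta|^2+2h\sigma^2\mathbf 1_{\mathcal E}.$$
By (12) and the Cauchy–Schwarz inequality,
$$2\gamma g_\theta(\pi(G,\sigma))\le\log\widetilde{\mathbb E}e^{8\gamma hd^2|\zeta|^2}+(e^{2\gamma h\sigma^2}-1)\,\widetilde{\mathbb P}(\mathcal E).\tag{20}$$
For $0\le y\le1/(4\rho)$, the Gaussian integral gives $\log\widetilde{\mathbb E}e^{y|\zeta|^2}\le y(M^2+2\rho nT)$. So the first term of (20) is $\lesssim d^2$ for small $\bar d$.

To bound $\widetilde{\mathbb P}(\mathcal E)$, let $\Psi'_+$ be $\Psi'$ without its first block column. That column equals $[I\ 0\ \cdots\ 0]^\top$ plus the second block column times $F_0'$. Since $\|F'_0\|\lesssim1$ and $\|\Psi'_+\|\ge1$, (19) gives $\|\Psi'_+\|\gtrsim\sqrt v$. The tilted covariance of $x$ dominates $\Psi'_+(\Psi'_+)^\top$. Some unit linear functional of $x$ is thus Gaussian with standard deviation $\gtrsim\sqrt v$. It follows that
$$\widetilde{\mathbb P}(\mathcal E)=\widetilde{\mathbb P}(|x|\le r_0)\lesssim v^{-1/2}.$$
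Substituting in (20) proves the first bound. Decreasing $\bar d$ by a polynomial factor gives the second.

For the last claim, integrate out $x_T$ in $\mathbb Ee^{\gamma\mathcal C/2}$. The last control then enters the exponent only through
$$\frac\gamma2\big(u_{T-1}^\top Ru_{T-1}+\bar x_{T-1}^\top\widetilde P_T\bar x_{T-1}\big).$$
Exploration leaves this unchanged off $\mathcal E$. On $\mathcal E$ we have $|x_{T-1}|\le r_0$, so the change is $\lesssim1+r_0\lesssim1$. Lemma 1 now gives $J_\theta^{\pi(K^\circ,1)}\lesssim1$. ∎

### C.3 Proof of Theorem 2

Write $\epsilon_j=\|\theta^j-\theta\|$. For $j\ge1$, Proposition 1 and (17) give
$$\|G_t^j-K_t\|\lesssim\mu^{T-t}\epsilon_j,\qquad d(G^j)\lesssim\kappa\epsilon_j.\tag{21}$$
At most $1+\log_2N$ epochs are completed. Condition on the past at the start of each and take a union bound. With probability at least $1-\delta$, the conclusion of Proposition 2 holds in every completed epoch in which its hypotheses hold. We work on this event. Until $p_0$ is fixed, implied constants are independent of $p_0$ and $j$.

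*Proof of part (a).* Let $E_j=N_j\sigma_j^2$. Take $p_0\ge p_1$ large enough that $N_0\ge\hat v^{3/2}\ell$, which is possible by Lemma 2. Then $\sigma_j\le1$, and for all $j\ge0$,
$$E_j=\max\{N_0,\ \hat v^{3/4}\sqrt{\ell N_j}\}.$$

**Step 1: the hypotheses hold in every epoch.** They hold in epoch $0$ by Lemma 1. If they hold in epoch $j$, then
$$\epsilon_{j+1}^2\lesssim\ell/E_j\le1/(p_0\kappa^2).\tag{22}$$
By (21), $d(G^{j+1})\lesssim p_0^{-1/2}$, which is at most $\bar d$ for large $p_0$. Proposition 3 then gives $J_\theta^{\pi(G^{j+1},0)}\le\bar J+1$. Also $\|G_t^{j+1}\|^2\le\Gamma$, since $\theta^{j+1}\in\Theta$. This closes the induction.

Now let $\mathcal F'$ contain the optimal tilted matrices of $\theta^1$. Proposition 1 and Lemma 2 give $\|(\mathcal F'-\mathcal F)\Psi\|\lesssim\kappa\epsilon_1\lesssim p_0^{-1/2}$. For large $p_0$, (19) yields $v/4\le\hat v\le4v$. Fix $p_0\lesssim1$ meeting all these requirements.

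**Step 2: a sharper bound on the gain error.** Let $j\ge2$, $\tau_j=\sqrt{\ell/N_j}$ and $\Delta=\theta^j-\theta$. By (22) and Proposition 2,
$$\epsilon_j^2+\epsilon_{j-1}^2\lesssim v^{-3/4}\tau_j,\qquad \|\Delta Z(G_s^{j-1})\|\lesssim\tau_j\quad(1\le s<T).$$
Apply Proposition 1 with $\hat\theta=\theta^j$. For $s\ge1$, (21) and $v\ge1$ give
$$\begin{aligned}
\eta_s&\le2\|\Delta Z(G^{j-1}_s)\|+\epsilon_j\big(\|G_s^{j-1}-K_s\|+\|G_s^{j-1}-G_s^j\|\big)\\
&\lesssim\tau_j+\mu^{T-s}\epsilon_j(\epsilon_j+\epsilon_{j-1})\lesssim\mu^{T-s}\tau_j .
\end{aligned}$$
Hence $\|G_t^j-K_t\|\lesssim\epsilon_j+\mu^{T-t}\tau_j$ for all $t<T$. By (17),
$$N_j\,d(G^j)^2\lesssim N_j(v\epsilon_j^2+\kappa^2\tau_j^2)\lesssim v^{1/4}\sqrt{\ell N_j}+\kappa^2\ell .$$
The final bound also holds for $j=1$, because $d(G^1)\le1$ and $N_1\lesssim\kappa^2\ell$.

**Step 3: summation.** By Proposition 3, the regret in epoch $j\ge1$ is
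$$\lesssim N_jd(G^j)^2+E_jv^{-1/2}\lesssim\kappa^2\ell+\kappa^{1/4}\sqrt{\ell N_j}.$$
Epoch $j\ge1$ starts only if $j<\log_2(1+N/N_0)$, and then $N_j\le2N$. Epoch $0$ contributes $\lesssim\min\{N,N_0\}\lesssim\ell\varphi(\kappa,N)$. Summing gives $\ell\varphi(\kappa,N)+\kappa^{1/4}\sqrt{\ell N}$. Proposition 3 also shows that every episode has loss $\lesssim1$, which gives the bound $N$. ∎

*Proof of part (b).* We show by induction that
$$\epsilon_{j+1}^2\lesssim\ell/(\alpha N_j).$$
For $j=0$ this follows from Proposition 2, because $\sigma_0=1$. If it holds for $j$, then (21) gives
$$d(G^{j+1})+\max_t\|G_t^{j+1}-K_t\|\lesssim\sqrt{\alpha/p_0}.$$
For a large enough $p_0\lesssim1$, Proposition 3 applies to $G^{j+1}$. Moreover, the matrix $[Z(G_1^{j+1})\cdots Z(G^{j+1}_{T-1})]$ is within $\sqrt\alpha/2$ in norm of $[Z(K_1)\cdots Z(K_{T-1})]$. Thus $\Sigma\succeq\alpha I/4$ in epoch $j+1$. Proposition 2 closes the induction, with an implied constant that does not depend on $j$.

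By Proposition 3 and (21), epoch $j\ge1$ has regret $\lesssim N_j\kappa^2\epsilon_j^2\lesssim\kappa^2\ell/\alpha$. There are at most $\log_2(1+N/N_0)$ such epochs. Epoch $0$ contributes $\lesssim\min\{N,N_0\}\lesssim\alpha^{-2}\ell\varphi(\kappa,N)$. Adding these bounds completes the proof. ∎
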